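# The Optimal Order of Adaptation in Regenerative Zero-Sum Games of Two Privately Observed Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

A zero-sum game of two finite controlled Markov chains is studied. Each player sees only his own states, his own actions and the realized payoffs, which take finitely many values. We ask how fast a player who does not know the game can secure its value against an arbitrary opponent. The games are regenerative: the chains occasionally restart together, and the payoff reveals it. If the game depends in a Lipschitz way on $D$ unknown bounded parameters, an adaptive strategy keeps the almost sure shortfall of the average payoff at $O(n^{-1/(D+2)}\ln n)$. The main result is that this exponent cannot be improved. For every $\nu>1/(D+2)$ we construct such a family, with known irreducible aperiodic chains, in which every strategy fails to achieve $O(n^{-\nu})$ for almost every parameter. With $K$ states per chain and a fixed, sufficiently large bound on the numbers of actions and payoff values, the best exponent for regenerative games is of order $K^{-2}$.

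**Keywords:** stochastic game; controlled Markov chains; private observations; adaptive strategy; lower bound.

## 1 Introduction

In many competitive systems each participant operates his own process and meets the other only through the payoff. Poznyak and Najim [12] model this by a zero-sum game of two irreducible controlled Markov chains, and pose the problem of finding adaptive equilibrium strategies. Each player in their algorithm uses his own states and actions and the realized payoffs. When both players follow it, they report the almost sure order $n^{-1/3}$ for a squared error, with an exponent independent of the size of the game. Self-play with independent chains has since been studied in, for example, [4].

An equilibrium strategy must also protect its user against an opponent who deviates. In several neighbouring models this protection is available with an exponent independent of size. Up to logarithms, the average shortfall from the value is $n^{-1/2}$ in matrix games [1] and in irreducible stochastic games with observed states and actions [15]. In episodic games with observed states and hidden actions, the order $n^{-1/3}$ of [14] was recently improved to $n^{-1/2}$ [7]. With private observations, Liu, Szepesvári and Jin [8, Theorem 11] prove a regret lower bound exponential in the size of an episodic game. This is the closest earlier lower bound that we know. It concerns constants rather than exponents, since every fixed game of bounded horizon with perfect recall still admits the order $n^{-1/2}$ [6].

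This paper shows that for two privately observed chains no exponent independent of size is possible. For regenerative games with $D$ unknown parameters, the worst-case exponent is exactly $1/(D+2)$ (Theorems 7 and 8). In terms of the number $K$ of states it is of order $K^{-2}$, under a fixed, sufficiently large bound on the numbers of actions and payoff values (Corollary 9). The lower bound holds almost surely in fixed games, which do not change with the horizon. It does not contradict the self-play statement of [12]. It shows that this statement has no counterpart for play against a deviating opponent.

Several ideas are borrowed. Testing candidate models by their realized payoffs goes back to Megiddo [9]; see also [13]. The exponent $1/(D+2)$, and the hiding of a small good region at many scales, are familiar from Lipschitz bandits [5], which have a continuum of actions. Our task is to force that situation inside one finite game. For this we use one-time pads and a code that detects additive tampering, as in [11] and [3].

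## 2 System Description

Player $k=1,2$ has a finite state set $X_k$ and a finite action set $U_k$. Payoffs lie in a finite set $Y\subset[-1,1]$. At stage $n$, player $k$ sees his state $x_n^k$ and chooses $u_n^k$. Then

$$\eta_n\sim q(\cdot\mid x_n^1,u_n^1,x_n^2,u_n^2),\qquad x_{n+1}^k\sim\pi^k(\cdot\mid x_n^k,u_n^k)\quad(k=1,2)$$

are drawn independently, and both players see $\eta_n$. Player 1 maximizes, and player 2 minimizes, the average

$$\Phi_n:=\frac1n\sum_{t=1}^n\eta_t .$$

A *strategy* chooses actions from the player's own past states and actions, his current state, the past payoffs and private randomization. This is the information used by the algorithm of [12]. The formal definition of admissibility there also allows the opponent's past states and actions, which here neither player sees.

A *frame* consists of the sets $X_k,U_k,Y$, distinguished states $o^k\in X_k$, and a subset $Y_o\subset Y$. The players know the frame.

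**Definition 1** *A game $(\pi^1,\pi^2,q)$ on a frame is **regenerative** if*

1. *$\pi^k(o^k\mid x,u)>0$ for all $k,x,u$;*
2. *$\pi^k(\cdot\mid o^k,u)$ does not depend on $u$;*
3. *$\eta_n\in Y_o$ exactly when $(x_n^1,x_n^2)=(o^1,o^2)$.*

The initial states are drawn independently from $\pi^k(\cdot\mid o^k)$. The play splits into *cycles*, each ending with a payoff in $Y_o$. There is $\beta>0$ such that, under all strategies and given the past, the length $T$ of a cycle satisfies

$$P\{T>t\}\le(1-\beta)^{t-1}.\tag{1}$$

The next lemma is a routine consequence of regeneration. For existence of the value under a more general Doeblin condition, with public observations, see [2].

**Lemma 2** *A regenerative game has a unique value $v$. That is, player 1 can ensure $\liminf\Phi_n\ge v$, and player 2 can ensure $\limsup\Phi_n\le v$, almost surely against every opponent. Moreover, player 1 has a one-cycle strategy $\sigma$ with $E\sum_{t\le T}(\eta_t-v)\ge0$ against every opponent.*

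**Proof:** Consider the one-cycle game with payoff $\sum_{t\le T}(\eta_t-a)$. Its truncations are finite games with perfect recall, so they have saddle points in behaviour strategies [10]. By (1), the truncated expected payoffs converge uniformly. Behaviour strategies form compact product spaces, and a limit point of these saddle points is a saddle point of the one-cycle game.

Let $F(a)$ be its value. For $a<a'$,

$$a'-a\le F(a)-F(a')\le(1+\beta^{-1})(a'-a).\tag{2}$$

Since $F(-1)\ge0\ge F(1)$, there is a root $v\in[-1,1]$. Let $\sigma$ be optimal for $a=v$, and let player 1 repeat it in every cycle. The cycle sums of $\eta_t-v$ have nonnegative conditional means and bounded second moments. The $i$-th cycle has length $o(i)$ almost surely. The martingale strong law gives $\liminf\Phi_n\ge v$.

The argument for player 2 is symmetric. Playing two such guarantees against each other proves uniqueness. ■

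## 3 Problem Setting

A *$D$-parameter family* is a collection of regenerative games $\Gamma_\theta$ on one frame, indexed by a bounded set $\Theta\subset\mathbb R^D$ with $D\ge1$, such that $\pi^1,\pi^2,q$ are Lipschitz in $\theta$. Write $v_\theta$ and $\sigma_\theta$ for the objects of Lemma 2. Player 1 knows the family but not $\theta$.

**Definition 3** *A strategy of player 1, not depending on $\theta$, has **order** $\nu$ on the family if, for every $\theta$ and every strategy of player 2,*

$$\liminf_{n\to\infty}n^\nu(\Phi_n-v_\theta)>-\infty\quad\text{almost surely.}$$

The opponent's strategy may depend on $\theta$, as may any deviation in the definition of an equilibrium. The implied constant may depend on the game, the opponent and the realization. Thus no uniformity is demanded, which makes a lower bound stronger.

The problem is *to find the supremum of the orders that can be achieved on every $D$-parameter family.*

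## 4 Adaptive Strategy

Epoch $j=0,1,\dots$ consists of the stages $2^j\le n<2^{j+1}$. Put $\varepsilon_j:=2^{-j/(D+2)}$.

**Step 1.** At the start of epoch $j$, take an $\varepsilon_j$-net of $\Theta$, contained in $\Theta$, with $O(\varepsilon_j^{-D})$ points. List these *candidates* in decreasing order of value, and take up the first.

**Step 2.** With current candidate $\theta'$, play a fixed action until the present cycle ends. Then play $\sigma_{\theta'}$ in each cycle.

**Step 3.** Keep the *account* $\sum_t(\eta_t-v_{\theta'}+j\varepsilon_j)$ over the stages since $\theta'$ was taken up. As soon as it falls below $-j/\varepsilon_j$, drop $\theta'$ and go to Step 2 with the next candidate. If none remains, play a fixed action.

**Step 4.** When the epoch ends, go to Step 1.

No computational efficiency is claimed for this procedure.

## 5 A Family of Hard Games

In the games below, player 2 can ask player 1 to spell out the digits of a coordinate of $\theta$, and can later collect a payment if the answer was wrong. This needs a memory that neither player can read. If player 1 could read it, he would learn $\theta$. If player 2 could read it, he would collect only when the noise favours him.

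The model has no such memory, since each chain is seen by its owner. We therefore let the payoff hand the memory to player 2 in enciphered form, and he returns it with his next action.

Fix positive integers $D,m$ with $R:=m(m+1)\ge D$, and fix $\rho\in(0,1)$. Let $\theta=(\theta_0,\dots,\theta_{D-1})\in[-1,1]^D$, and choose expansions

$$\theta_e=\sum_{r\ge1}2^{-r}\theta_{e,r},\qquad\theta_{e,r}\in\{-1,1\}.$$

Let $\theta_e^{(L)}$ be the sum of the first $L$ terms, so that $|\theta_e-\theta_e^{(L)}|\le2^{-L}$. Under the normalized Lebesgue measure $\mu$, the digits are independent fair signs.

**Records.** A *record* is either the symbol *void* or a pair $(\xi,\zeta)$ with $\xi\in\{-1,1\}$ and $\zeta\in\{*,-1,0,1\}$. There are nine records. Let $G=\mathbb F_{19}^2$. Assign to the records nine disjoint pairs of points of the parabola $\{(x,x^2)\}\subset G$, called their *codewords*. A codeword is *read* as its record, and every other element of $G$ is read as void. Then

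$$\text{for }\Delta\ne0,\text{ at most one codeword }w\text{ has }w+\Delta\text{ a codeword.}\tag{3}$$

Indeed, for $\Delta=(\delta_1,\delta_2)\neq0$, the equation $2x\delta_1+\delta_1^2=\delta_2$ has at most one solution.

**Chains.** Each chain has a counter, with values in $\{o\}\cup\mathbb Z_m$ for chain 1 and in $\{o\}\cup\mathbb Z_{m+1}$ for chain 2. At each step a counter moves to $o$ with probability $\rho$. Otherwise it moves from $o$ to $0$, or from $i$ to $i+1$.

The state of chain 2 is its counter. The state of chain 1 at stage $n$ is $o$ if its counter is $o$, and is $(i,\kappa_{n-1},\kappa_n)$ if its counter is $i$. The *keys* $\kappa_0,\kappa_1,\dots$ are independent and uniform in $G$. Both processes are irreducible aperiodic Markov chains, unaffected by the actions and by $\theta$.

A stage is *active* if neither chain is at $o$. At an active stage the two counters determine an integer in $[0,R)$ by the Chinese remainder theorem. Its residue modulo $D$ is the *label* of the stage.

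**Actions.** Player 1 chooses a digit $d_n\in\{-1,1\}$. Player 2 chooses a flag $f_n\in\{0,1\}$, a token $g_n\in G$, a mask $p_n\in G$, and one of the commands *idle*, *open*, *pass*, *claim*$_+$, *claim*$_-$. The command *open* requires $f_n=1$.

**Payoffs.** At an active stage with label $e$, the element $g_n-\kappa_{n-1}$ is read. A record is then *issued*, and a sign $b_n\in\{-1,1\}$ is drawn, independently and as follows.

| Command | Record issued | Mean of $b_n$ |
|---|---|---|
| *idle* | void | $0$ |
| *open* | $(\xi,*)$, where $\xi$ is a random sign of mean $\theta_e$ | $0$ |
| *pass* | the record read, except that $\zeta=*$ becomes $0$ if $f_n=1$, and becomes $d_n$ with probability $1/2$ if $f_n=0$ | $0$ |
| *claim*$_\pm$ | void | $1$ if void is read; $\frac12[\pm(\zeta-\xi)+1-\zeta^2]$ if $(\xi,\zeta)$ is read, with $*$ counted as $0$ |

One of the two codewords of the issued record is chosen by a fair coin and denoted $w_n$. The *message* of the stage is $(f_n,s_n)$, where

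$$s_n:=w_n+\kappa_n+p_n .$$

At an inactive stage, $b_n$ is a fair sign and the message says which chains are at $o$. In all cases

$$\eta_n:=b_n\,y(\text{message}),$$

where $y$ is a fixed injection from messages into $[1/2,1]$. Seeing the payoff thus means seeing the sign and the message. In particular, both players can follow the counters and the labels.

Take for $Y_o$ the two payoffs whose message says that both chains are at $o$. This defines a $D$-parameter family of regenerative games with

$$|X_1|=19^4m+1,\quad|X_2|=m+2,\quad|U_1|=2,\quad|U_2|=9\cdot19^4,\quad|Y|=1450.\tag{4}$$

The law $q$ is affine in $\theta$. The parameter enters only through *open*, where the mean payoff is zero. So even the expected one-stage payoffs do not depend on $\theta$.

If player 2 returns the *honest* token $g_n=s_{n-1}-p_{n-1}$, the record just issued is read. Suppose that a record is opened at label $e$ and passed honestly through $L\ge0$ stages with flag $0$ and digits $d_1,\dots,d_L$. Suppose that it is then either claimed at once, or passed with flag $1$ and carried honestly to a later claim. The $r$-th digit is stored with probability $2^{-r}$, and no digit is stored with probability $2^{-L}$. The mean of the sign at the claim is therefore

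$$\frac12\Big[\pm\Big(\sum_{r=1}^L2^{-r}d_r-\theta_e\Big)+2^{-L}\Big].\tag{5}$$

**Lemma 4** *For every $\theta$ we have $v_\theta=0$. If player 1 knows $\theta$, he can ensure $\Phi_n\ge-O(\sqrt{\ln n/n})$ almost surely against every opponent.*

**Proof:** Player 2 ensures $\Phi_n\to0$ by always idling. Player 1 uses the following rule. After an active stage with flag $1$ and label $e$, he plays $\theta_{e,1},\theta_{e,2},\dots$ until the next such stage has occurred. Before the first such stage he plays $1$. Fix any strategy of player 2.

For stage $0$ and for each inactive stage, introduce a fictitious $w_n$, chosen fairly from the codewords of void. Put $\bar w_n:=w_n+\kappa_n$ for all $n\ge0$. Player 1 ignores the keys, so $\kappa_n$ is independent of the actions at stage $n$, of $(w_n,b_n)$ and of everything earlier. Hence $\bar w_n$ is uniform and independent of these variables.

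We may therefore generate the play with the $\bar w_n$ as independent noise. At an active stage, $s_n=\bar w_n+p_n$, and the element read is

$$w_{n-1}+\Delta_n,\qquad\Delta_n:=g_n-\bar w_{n-1}.$$

Let $\mathcal G_n$ be generated by the counters and actions through stage $n$, and by the $\bar w_t$ and $b_t$ with $t<n$. We show that $E[b_n\mid\mathcal G_n]\ge0$. Only active claims need attention.

Let $n$ be an active claim, and let $n_0<n$ be the last stage that is not an active pass. The signs at stages $n_0+1,\dots,n-1$ are independent fair coins, and $b_{n_0}$ is drawn independently of $w_{n_0}$. So the random draws used to produce $w_{n_0},\dots,w_{n-1}$ have influenced none of the generators of $\mathcal G_n$. Given $\mathcal G_n$, they keep their original law. The offsets $\Delta_{n_0+1},\dots,\Delta_n$ are $\mathcal G_n$-measurable, and there are two cases.

*Some offset is nonzero.* Let $\Delta_t$ be the last nonzero one. Whichever record was issued at stage $t-1$, by (3) at least one of its two codewords is moved by $\Delta_t$ to a non-codeword. So with probability at least $1/2$, void is read at stage $t$ and is carried unchanged to stage $n$. In that event $b_n=1$. Hence $E[b_n\mid\mathcal G_n]\ge0$.

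*All offsets are zero.* If $n_0$ is not an active *open*, void is read and $b_n=1$. Otherwise (5) applies, for some $L$, with $\sum_r2^{-r}d_r=\theta_e^{(L)}$. It is nonnegative for both signs.

Given $\mathcal G_n$, the message is independent of $b_n$. Thus $E[\eta_n\mid\mathcal G_n]\ge0$. Azuma's inequality and the Borel–Cantelli lemma complete the proof. ■

**Remark 5** *The value over stationary strategies, which is the benchmark of [12], is also zero.* Indeed, a stationary player 2 submits a token independent of the key, so void is read with probability greater than $1/2$. A constant digit and constant idling therefore form a stationary saddle point.

We now define the opponent $\tau_\theta$. Fix $\gamma\in(0,1)$, put $L_0=0$, and for $j\ge1$ put

$$L_j:=R\cdot j!,\qquad M_j:=\lceil2^{(D+2-\gamma)L_j}\rceil,\qquad\alpha_j:=2^{-L_j}/D .$$

The play is divided into *phases*, and phase $j$ consists of $M_j$ cycles. Player 2 always uses fresh uniform masks. In each cycle of phase $j$ he conducts the following *examination*, where $L=L_j$ and the stages of the cycle are numbered from $0$.

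1. He sets the flag to $1$ exactly at the stages $e(L+1)$, $e=0,\dots,D-1$. Since $R$ divides $L$, stage $e(L+1)$ has label $e$ if all stages so far are active. The digits $d_1,\dots,d_L$ played at the next $L$ stages define $z_e:=\sum_r2^{-r}d_r$.

2. He secretly draws $e^*$ uniformly from $\{0,\dots,D-1\}$. He idles before stage $e^*(L+1)$, opens a record there, and passes it honestly through stage $D(L+1)-1$.

3. The answer $z$ is *good* if $|z_e-\theta_e^{(L)}|\le2^{1-L}$ for every $e$, and *bad* otherwise. At stage $D(L+1)$ he idles, unless the answer is bad and $e^*$ is the first index violating this inequality. In that case he claims with the honest token, and with the sign that makes (5) negative, with probability
$$\frac{2^{1-L}}{|z_{e^*}-\theta_{e^*}|-2^{-L}},\tag{6}$$
and idles otherwise.

Both $z_e$ and $\theta_e^{(L)}$ are odd multiples of $2^{-L}$. A violation therefore implies $|z_e-\theta_e|\ge3\cdot2^{-L}$, so (6) lies in $(0,1]$.

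After stage $D(L+1)$, or after any inactive stage, player 2 idles with flag $0$ until the cycle ends. An examination is *completed* if its stages $0,\dots,D(L+1)$ are all active.

**Lemma 6** *Let player 1 use any strategy against $\tau_\theta$. Condition on his history through the choice of $d_n$ and on the counters at stage $n$. Then the flag is determined by a rule not involving $\theta$. If the stage is active, $s_n$ is uniform and independent of $b_n$. The mean of $b_n$ is $-\alpha_j$ at the last stage of a completed examination of phase $j$ with a bad answer, and is $0$ at every other stage.*

**Proof:** The statement about flags is immediate. Honest tokens cancel the masks, so a mask influences player 1's observations only through $s_n$. It makes $s_n$ uniform and independent of the records, the signs and the past.

All signs before the last stage of an examination are fair coins. Consequently player 1's history, including his digits, is independent of $e^*$ and of the draws that form the current record. Formula (5) thus holds conditionally on this history. For a bad answer, the mean of the last sign is the product of $1/D$, the probability (6) and the negative value of (5). This product is $-2^{-L}/D$. ■

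Thus all bad answers look alike to player 1. He sees neither which coordinate was wrong nor by how much.

## 6 Convergence Analysis

**Theorem 7** *On any $D$-parameter family of regenerative games, the strategy of Section 4 ensures*

$$\Phi_n\ge v_\theta-O\big(n^{-1/(D+2)}\ln n\big)\quad\text{almost surely,}$$

*for every $\theta$ and every strategy of player 2. In particular, it has every order $\nu<1/(D+2)$.*

**Proof:** Fix $\theta$. Constants $C$ may depend on $\theta$ and on the family.

*Nearby games.* For $\theta'$ near $\theta$, (1) holds in both games with a common $\beta$. Couple one cycle of the two games under the same strategies. At the initial draw and at each stage, the plays separate with probability at most $C|\theta-\theta'|$. By (1), the total probability of separation is at most $C|\theta-\theta'|$, and the expected remaining lengths after separation are bounded.

The expectations of $\sum_{t\le T}(\eta_t-a)$ in the two games therefore differ by at most $C|\theta-\theta'|$, uniformly over strategies and $a\in[-1,1]$. With (2), this gives

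$$|v_\theta-v_{\theta'}|\le C|\theta-\theta'|,\qquad E_\theta\sum_{t\le T}(\eta_t-v_{\theta'})\ge-C|\theta-\theta'|,\tag{7}$$

where the second inequality holds when $\sigma_{\theta'}$ is played against any opponent.

*A nearby candidate survives.* Let $j$ be large, write $\varepsilon=\varepsilon_j$, and fix a candidate $\theta'$ within $\varepsilon$ of $\theta$. If it is taken up, imagine that it is kept forever. This does not change the play until it is dropped or the epoch ends.

Let $Z_1,Z_2,\dots$ be the increments of its account over the full cycles played with $\sigma_{\theta'}$. Each $|Z_i|$ is at most three times the length of the cycle. By (7), the conditional mean of $Z_i$ is at least $(j-C)\varepsilon$. From $e^{-z}\le1-z+z^2e^{|z|}$ and (1),

$$E[e^{-\varepsilon Z_i}\mid\text{past}]\le1-(j-C)\varepsilon^2+C\varepsilon^2\le1 .$$

By the maximal inequality for nonnegative supermartingales, the probability that some partial sum of the $Z_i$ is at most $-j/(2\varepsilon)$ does not exceed $e^{-j/2}$. The probability that $j^2$ consecutive stages of the epoch pass without the end of a cycle is at most $2^j(1-\beta)^{j^2-1}$.

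Both bounds are summable in $j$. Outside these two events, the incomplete cycles at the two ends contribute at least $-4j^2$, so the account stays above $-j/(2\varepsilon)-4j^2\ge-j/\varepsilon$. Almost surely, then, $\theta'$ is not dropped in any late epoch.

*The shortfall.* In such an epoch every candidate used has value at least $v_{\theta'}\ge v_\theta-C\varepsilon$. Every account is at least $-j/\varepsilon-2$ at all times. For each $n$ in the epoch,

$$\sum_{t=2^j}^n(\eta_t-v_\theta)\ge-(j+C)\varepsilon2^j-C\varepsilon^{-D}(j/\varepsilon+2)\ge-Cj\,2^{j(D+1)/(D+2)} .$$

Summing over epochs proves the theorem. ■

Player 2 has a symmetric strategy, and the two form an adaptive equilibrium for the long-run average payoff. The next theorem shows that their exponent is the best possible.

**Theorem 8** *Let $D\ge1$ and $\nu>1/(D+2)$. There are $\rho,\gamma\in(0,1)$ for which the family of Section 5 has the following property. For every strategy of player 1 not depending on $\theta$, and for Lebesgue-almost every $\theta\in[-1,1]^D$, play against $\tau_\theta$ gives*

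$$\liminf_{n\to\infty}n^\nu(\Phi_n-v_\theta)=-\infty\quad\text{almost surely.}$$

*In particular, no strategy has order $\nu$ on this family.*

**Proof:** Choose $\gamma$ so small that

$$\nu_0:=\frac{1+\gamma}{D+2-\gamma}<\min\{\nu,1/2\},$$

and define $\rho$ by $(1-\rho)^{2D}=2^{-\gamma}$. Below, $c$ and $C$ are positive constants not depending on $j$.

The examinations of phase $j$ are completed independently, each with probability

$$\lambda_j=(1-\rho)^{2D(L_j+1)+2}=c\,2^{-\gamma L_j}.$$

By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely at least $\lambda_jM_j/2$ of them are completed in every late phase. Let $B_j$ be the number of completed examinations of phase $j$ with a good answer. We show that $B_j$ is eventually small.

*A reference law.* Let $P_{\theta,j}$ be the law of player 1's history through phase $j$, as described by Lemma 6. Let $Q_{\theta,j}$ be the law obtained by treating every answer of phase $j$ as bad. In earlier phases, whether an answer is good depends only on the first $L_{j-1}$ digits of each $\theta_e$. Hence $Q_{\theta,j}$ depends only on those digits.

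Fix those digits and an answer of phase $j$. In each coordinate, at most three strings of $L_j$ digits make this answer good. It is therefore good with conditional $\mu$-probability at most

$$h_j:=\big(3\cdot2^{L_{j-1}-L_j}\big)^D .$$

By Fubini's theorem,

$$\int E_{Q_{\theta,j}}[B_j]\,d\mu(\theta)\le M_jh_j.\tag{8}$$

*Change of measure.* The density $dQ_{\theta,j}/dP_{\theta,j}$ is the product of the factors $1-\alpha_jb_n$ over the last stages of the $B_j$ examinations with good answers. Under $Q_{\theta,j}$, each such sign has conditional mean $-\alpha_j$. Since $\ln(1-\alpha_jb_n)\le-\alpha_jb_n$,

$$\mathrm{KL}(Q_{\theta,j}\,\|\,P_{\theta,j})\le\alpha_j^2\,E_{Q_{\theta,j}}[B_j].$$

Apply Markov's inequality under $Q_{\theta,j}$, then Pinsker's inequality, and integrate using (8) and Jensen's inequality. This gives

$$\int P_{\theta,j}\{B_j>\lambda_jM_j/4\}\,d\mu(\theta)\le\frac{4h_j}{\lambda_j}+\big(\alpha_j^2M_jh_j\big)^{1/2}\le C\,2^{DL_{j-1}-(D-\gamma)L_j}+C\,2^{(DL_{j-1}-\gamma L_j)/2}.$$

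The right side is summable, because $\gamma<1\le D$ and $L_{j-1}=L_j/j$ for $j\ge2$. By the Borel–Cantelli lemma, for almost every $\theta$ we have $B_j\le\lambda_jM_j/4$ in every late phase, almost surely. Each such phase contains at least $\lambda_jM_j/4$ completed examinations with bad answers.

*The loss.* By Lemma 6, the conditional mean of $\eta_n$ is never positive. At the last stage of each of these examinations it is at most $-\alpha_j/2$. By Azuma's inequality, the sum of the first $n$ payoffs differs from the sum of their conditional means by $O(\sqrt{n\ln n})$ almost surely. If $n_j$ is the last stage of phase $j$, then

$$n_j\Phi_{n_j}\le-\alpha_j\lambda_jM_j/8+O\big(\sqrt{n_j\ln n_j}\big).$$

Cycle lengths are independent and geometric with mean $\rho^{-2}$, and $M_1+\dots+M_j\sim M_j$. Hence $n_j\sim\rho^{-2}M_j$ almost surely. Also $\alpha_j\lambda_j=c\,2^{-(1+\gamma)L_j}$, which is of order $M_j^{-\nu_0}$. Since $\nu_0<1/2$, it follows that $\Phi_{n_j}\le-c\,n_j^{-\nu_0}$ for all large $j$. Finally, $\nu>\nu_0$, and $v_\theta=0$ by Lemma 4. ■

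The dependence of the optimal exponent on the number of states follows.

**Corollary 9** *Let $N\ge9\cdot19^4$, $K>19^4$ and $m=\lfloor(K-1)/19^4\rfloor$. Consider the frames with at most $K$ states per chain, at most $N$ actions per player and at most $N$ payoff values. Let $\nu^*(K,N)$ be the supremum of those $\nu$ such that, on each of these frames, one strategy has order $\nu$ in all regenerative games. Then*

$$\frac1{K^2N(N^2+2)+2}\le\nu^*(K,N)\le\frac1{m(m+1)+2}.$$

*Thus $\nu^*(K,N)$ is of order $K^{-2}$ for fixed $N$. The same bounds hold if the chains are required to be irreducible and aperiodic under every stationary strategy.*

**Proof:** The regenerative games on a frame form a family parametrized by the entries of $\pi^1,\pi^2,q$. There are at most $2K^2N+K^2N^3$ entries, so Theorem 7 gives the first inequality.

For the second, apply Theorem 8 with $D=m(m+1)$ to each $\nu>1/(D+2)$. By (4), the frame has the required size. Its chains are uncontrolled, irreducible and aperiodic. ■

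## References

[1] Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32, 48–77.

[2] Chatterjee, K., Lurie, D., Saona, R. and Ziliotto, B. (2026). Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480.

[3] Cramer, R., Dodis, Y., Fehr, S., Padró, C. and Wichs, D. (2008). Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors. *EUROCRYPT 2008*.

[4] Etesami, S. R. (2026). Fully online decentralized learning in stochastic games with unknown independent chains. arXiv:2610.01181.

[5] Kleinberg, R., Slivkins, A. and Upfal, E. (2008). Multi-armed bandits in metric spaces. *ACM Symposium on Theory of Computing*.

[6] Kozuno, T., Ménard, P., Munos, R. and Valko, M. (2021). Learning in two-player zero-sum partially observable Markov games with perfect recall. *Advances in Neural Information Processing Systems*, 34.

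[7] Liu, J., Luo, H., Ratliff, L. J. and Zhang, Z. (2026). Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649.

[8] Liu, Q., Szepesvári, C. and Jin, C. (2022). Sample-efficient reinforcement learning of partially observable Markov games. arXiv:2206.01315.

[9] Megiddo, N. (1980). On repeated games with incomplete information played by non-Bayesian players. *International Journal of Game Theory*, 9, 157–167.

[10] Mertens, J.-F., Sorin, S. and Zamir, S. (2015). *Repeated Games.* Cambridge University Press.

[11] Ogata, W. and Kurosawa, K. (1996). Optimum secret sharing scheme secure against cheating. *EUROCRYPT 1996*.

[12] Poznyak, A. S. and Najim, K. (2000). Adaptive zero-sum stochastic game for two finite Markov chains. *IEEE Conference on Decision and Control*.

[13] Ryabko, D. and Hutter, M. (2008). On the possibility of learning in reactive environments with arbitrary dependence. *Theoretical Computer Science*, 405, 274–284.

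[14] Tian, Y., Wang, Y., Yu, T. and Sra, S. (2020). Online learning in unknown Markov games. arXiv:2010.15020.

[15] Wei, C.-Y., Hong, Y.-T. and Lu, C.-J. (2017). Online reinforcement learning in stochastic games. *Advances in Neural Information Processing Systems*, 30, 4987–4997.
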